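# Optimally Ordered Column Layering Is Within a Logarithmic Factor of Row Layering in the Linear Model of LDPC Trapping Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we compare row layered and column layered (shuffled) decoders of low-density parity-check (LDPC) codes by the rate at which they amplify the messages of a trapping set (TS). This *growth rate* is the dominant eigenvalue of the transition matrix in the linear state-space model. We consider one connected leafless elementary TS, other than a cycle, in a Tanner graph without 4-cycles, and assume that its variable nodes can be updated in any order. We prove that if some row layered order has growth rate $\lambda$, then some column layered order has growth rate at most $\min\{\lambda^2,\,21\lambda(1+\ln\lambda)\}$. When node degrees are unrestricted, this is tight up to a constant factor. No polynomial bound holds in the opposite direction. If a variable node has on average $d$ mis-satisfied checks, every row layered order has growth rate at least $(1-o(1))2^d$ as $d\to\infty$, whereas column layering attains $(d-1)^2$ on regular bipartite structures.

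## I. Introduction

The error floor of an LDPC code under iterative decoding is commonly traced to small subgraphs of its Tanner graph, called *trapping sets (TSs)* [1]. One way to assess a TS is the linear state-space model introduced by Sun [2] and refined in [3], [4]. In this model, the internal messages of the TS are multiplied at each iteration by a transition matrix. Its dominant eigenvalue, which we call the *growth rate*, measures how quickly the TS reinforces its own errors. It remains in use as an indicator of harmfulness in code design [5].

The growth rate depends on the message-passing schedule. Besides flooding, two families of schedules are in wide use. *Row layered* decoders process the check nodes (CNs) in sequence [6], and *column layered* decoders do the same with the variable nodes (VNs) [7]. In terms of convergence speed the two families are alike, as both can be about twice as fast as flooding [8].

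Farsiabi and Banihashemi extended the state-space model to row layered decoders in [9] and to column layered decoders in [10]. They showed that a layered growth rate $\tilde r$ is at least the flooding rate $r$, and that it is unchanged by cyclic shifts and by reversal of the layer order. They also observed that orders with smaller $\tilde r$ fail less often on average, and used this to guide their search for good orders. For the dominant TS of one code in [10], all column orders give $\tilde r=16.9536$, which exceeds the value $16.125$ of even the worst row order.

This example raises a question: *after the order has been optimized within each family, how much worse can one family be than the other on the same TS?* To our knowledge, no general comparison is available. The closest results outside coding are those of Varga [12] on orderings for Gauss–Seidel iteration and of McMullen [13] on Coxeter elements. These bound the spectral radius from below by a value attained in the bipartite case. They do not compare vertex orders with edge orders.

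In this paper, we answer the question for connected leafless elementary TSs (LETSs), other than cycles, in Tanner graphs without 4-cycles. Let $r_{\rm row}$ and $r_{\rm col}$ be the least growth rates over all orders of the CNs and of the VNs of the TS, respectively. Our main result is that the largest possible value of $r_{\rm col}$ subject to $r_{\rm row}\le\lambda$, with no restriction on degrees, is $\Theta(\lambda\ln\lambda)$ as $\lambda\to\infty$. In the opposite direction, we prove $r_{\rm row}<4^{1+\sqrt{r_{\rm col}}}$, and show that the base 4 cannot be lowered below 2. We also obtain a lower bound on $r_{\rm row}$ in terms of the average degree, together with its equality cases. All these results concern the growth rate of a single TS. They are not estimates of the frame error rate.

Section II gives the definitions and two basic spectral facts. Section III analyzes row layered schedules, and Section IV converts them into column layered schedules. The worst-case gaps are derived in Section V, followed by examples in Section VI and conclusions in Section VII.

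## II. Preliminaries: LETSs, Layered Schedules and Transition Matrices

A set of VNs is an *elementary* TS if each adjacent CN has one or two neighbors in the set. The CNs with two such neighbors are *mis-satisfied*. The TS is *leafless* if each of its VNs is adjacent to at least two mis-satisfied CNs.

We represent a LETS by the graph $G=(V,E)$ whose vertices are its VNs and whose edges are its mis-satisfied CNs. This graph is simple when the Tanner graph has no 4-cycles. **Throughout, $G$ is finite, simple and connected, has minimum degree at least two, and is not a cycle.** Every such graph represents a LETS, as one sees by placing a CN on each edge. We write $N(v)$ for the neighborhood of $v$, $\bar d>2$ for the average degree, and $\Delta$ for the maximum degree.

Each edge $\{u,v\}$ gives two arcs, $uv$ and $vu$, and each arc carries one state variable. The flooding transition matrix $\mathbf A$ is defined by

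$$(\mathbf A\mathbf x)_{vu}=\sum_{w\in N(v)\setminus u}x_{wv}.\tag{1}$$

The arcs $wv$ and $vu$ in (1) are called *consecutive*. Under our assumptions, $\mathbf A$ is irreducible and its spectral radius $r=\rho(\mathbf A)$ exceeds one [4].

A layered schedule gives each arc a time, and an iteration applies (1) to the arcs in increasing order of time.

- In a *row schedule*, each edge has a time, shared by its two arcs. Edges with a common vertex have different times.
- In a *column schedule*, each vertex $v$ has a time, shared by all arcs $vu$. Adjacent vertices have different times.

In both cases, consecutive arcs have different times, and the remaining ties can be broken arbitrarily.

Write $\mathbf A=\mathbf A_++\mathbf A_-$, where $\mathbf A_+$ contains the terms of (1) in which $wv$ is earlier than $vu$. The matrix $\mathbf A_+$ is nilpotent, and one iteration multiplies the state by $\tilde{\mathbf A}=(\mathbf I-\mathbf A_+)^{-1}\mathbf A_-$. This is the layered transition matrix of [9], [10], and the growth rate is $\tilde r=\rho(\tilde{\mathbf A})$. Its minima over all row schedules and all column schedules are $r_{\rm row}$ and $r_{\rm col}$. Define

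$$\mathbf M(\lambda)=\mathbf A_++\lambda^{-1}\mathbf A_-.\tag{2}$$

The following is the standard device behind the Stein–Rosenberg theorem [11].

**Lemma 1.** *The growth rate is the unique $\lambda>1$ with $\rho(\mathbf M(\lambda))=1$. If $\lambda>1$ and $\mathbf M(\lambda)\mathbf x\le\mathbf x$ for a positive vector $\mathbf x$, then $\tilde r\le\lambda$.*

*Proof.* Since $\mathbf M(\lambda)$ is irreducible, its spectral radius decreases strictly and continuously from $r$ to $0$ on $[1,\infty)$. Let it equal one at $\lambda_0$. A complex number $\zeta\ne0$ is an eigenvalue of $\tilde{\mathbf A}$ exactly when $1$ is an eigenvalue of $\mathbf M(\zeta)$. This holds for $\zeta=\lambda_0$. It also implies $\rho(\mathbf M(|\zeta|))\ge1$, and hence $|\zeta|\le\lambda_0$. Finally, $\mathbf M(\lambda)\mathbf x\le\mathbf x$ implies $\rho(\mathbf M(\lambda))\le1$. ∎

For a closed walk $\omega$ of cyclically consecutive arcs, let $\operatorname{des}(\omega)$ count its *descents*, the steps at which the time decreases. Then

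$$\operatorname{tr}\mathbf M(\lambda)^k=\sum_{|\omega|=k}\lambda^{-\operatorname{des}(\omega)},\qquad \rho(\mathbf M(\lambda))=\limsup_{k\to\infty}\big(\operatorname{tr}\mathbf M(\lambda)^k\big)^{1/k}.\tag{3}$$

**Remark 1.** In [10], the arc $vu$ is assigned to the column layer of $u$ rather than that of $v$. This shifts the time sequence of each closed walk by one position, so by (3) it does not affect $\tilde r$.

The next lemma is the counterpart, for the matrix (1), of the lower bounds in [12], [13].

**Lemma 2.** *Every row or column schedule has $\tilde r\ge r^2$. If $G$ is bipartite, then $r_{\rm col}=r^2$.*

*Proof.* Reversing a closed walk of length $k$ with $j$ descents gives one with $k-j$ descents. Since $\lambda^{-j}+\lambda^{j-k}\ge2\lambda^{-k/2}$, (3) yields $\rho(\mathbf M(\lambda))\ge r/\sqrt\lambda$. If the two sides of a bipartite graph receive times 1 and 2, every closed walk has $k/2$ descents and equality holds. Now apply Lemma 1. ∎

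## III. Growth Rate of LETSs under Row Layered Schedules

### A. Allocations

The link between the two families of schedules is the following object, which does not refer to any order. For $L>0$, an *$L$-allocation* assigns a length $\ell_{uv}\ge0$ to each arc so that

$$e^{-\ell_{uv}}+e^{-\ell_{vu}}=1+e^{-L}\quad\text{for every edge }\{u,v\},\tag{4}$$

$$\sum_{u\in N(v)}\ell_{uv}\le L\quad\text{for every vertex }v.\tag{5}$$

In Section IV, $\ell_{uv}$ will be the length of a job that $u$ sends to $v$.

**Lemma 3.** *A row schedule with growth rate $\lambda$ yields an $L$-allocation with $L=\ln\lambda$ and with equality in (5).*

*Proof.* Take $\mathbf x>0$ with $\mathbf M(\lambda)\mathbf x=\mathbf x$, and put $Z_{\{u,v\}}=x_{uv}+x_{vu}$. Fix $v$, and list its neighbors $u_1,\dots,u_d$ in the order of their edge times. For $0\le i\le d$, let

$$Y_i=\sum_{j\le i}x_{u_jv}+\lambda^{-1}\sum_{j>i}x_{u_jv}.$$

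The eigenvector equation for the arc $vu_i$ says that $Y_i=Z_{\{u_i,v\}}$ for $i\ge1$. Set $\ell_{u_iv}=\ln(Y_i/Y_{i-1})$. These lengths sum to $L$, because $Y_d=\lambda Y_0$. Moreover, $Y_i-Y_{i-1}=(1-\lambda^{-1})x_{u_iv}$, so

$$e^{-\ell_{uv}}=1-(1-\lambda^{-1})\frac{x_{uv}}{x_{uv}+x_{vu}}.$$

Adding the same identity for $vu$ gives (4). ∎

We call an allocation *graded* if there are real heights $h_v$ such that

$$\ell_{uv}-\ell_{vu}=h_u-h_v\quad\text{for every arc }uv.\tag{6}$$

**Lemma 4.** *In every $L$-allocation, $0<\ell_{uv}<L$ for all arcs. If an $L$-allocation exists, then a graded one exists.*

*Proof.* By (4), all lengths are at most $L$, and $\ell_{uv}=L$ exactly when $\ell_{vu}=0$. Suppose $\ell_{uv}=L$. Then (5) gives $\ell_{wv}=0$, and hence $\ell_{vw}=L$, for all $w\in N(v)\setminus u$. By irreducibility of $\mathbf A$, every arc has length $L$. This contradicts $\ell_{vu}=0$.

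For the second claim, let $\mathcal P$ be the compact convex set of vectors with $p_{uv}\in[e^{-L},1]$ and $p_{uv}+p_{vu}=1+e^{-L}$. The functions $F_v(\mathbf p)=-\sum_{u\in N(v)}\ln p_{uv}$ are convex. By the minimax theorem, $\sum_vq_vF_v(\mathbf p)$ has a saddle point $(\mathbf p,\mathbf q)$, where $\mathbf p\in\mathcal P$ minimizes and the probability vector $\mathbf q$ maximizes.

This $\mathbf p$ minimizes $\max_vF_v$, so $\ell_{uv}=-\ln p_{uv}$ is an $L$-allocation. By the first claim, each $p_{uv}$ lies in the interior of its interval. Stationarity on each edge therefore gives $q_v/p_{uv}=q_u/p_{vu}$. Since $G$ is connected and $\mathbf q\neq\mathbf 0$, all $q_v$ are positive. The heights $h_v=\ln q_v$ satisfy (6). ∎

Let $\sigma(s)=1/(1+e^{-s})$. In a graded allocation, (4) and (6) give

$$\ell_{uv}=\ln\frac{1+e^{h_u-h_v}}{1+e^{-L}}=\int_{-L}^{h_u-h_v}\sigma(s)\,ds,\qquad |h_u-h_v|<L.\tag{7}$$

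We also use the notation $z_{uv}=e^{\ell_{uv}}-1$. Again by (6) and (4),

$$z_{vu}\,e^{h_u-h_v}=e^{\ell_{uv}}\big(1-e^{-\ell_{vu}}\big)=1-e^{\ell_{uv}-L}.\tag{8}$$

### B. Bounds in Terms of the Degrees

The function $g(L)=\ln\big(2/(1+e^{-L})\big)$ is bounded and strictly concave on $[0,\infty)$, with $g(0)=0$ and $g'(0)=1/2$. Thus $L/g(L)$ increases from $2$ to $\infty$. For real $d>2$, define $\Phi(d)=e^L$, where $L/g(L)=d$. Equivalently, $\Phi(d)$ is the unique root $\lambda>1$ of

$$\lambda=\Big(\frac{2\lambda}{\lambda+1}\Big)^d.$$

Since $\Phi(d)/2^d=(1+e^{-L})^{-L/g(L)}$, we have $\Phi(d)<2^d$ and $\Phi(d)/2^d\to1$. For integer $d$, the numbers $\Phi(d)^{1/d}$ are the generalized Fibonacci constants known from broadcasting in bounded-degree networks [14].

**Theorem 1.** *We have $\Phi(\bar d)\le r_{\rm row}\le\Phi(\Delta+1)$. The lower bound is attained if and only if $G$ is regular and has a proper edge coloring with $\bar d$ colors.*

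*Proof.* Take any row schedule and its allocation from Lemma 3. The arithmetic-geometric mean inequality and (4) give $\ell_{uv}+\ell_{vu}\ge2g(L)$. Summing over the edges gives $|V|L\ge2|E|g(L)$, that is, $\tilde r\ge\Phi(\bar d)$.

If equality holds, every arc has length $g(L)=L/\bar d$. Since (5) holds with equality, $G$ is regular of degree $d=\bar d$. At each vertex, the $d$ numbers $(\ln Z_e)/g(L)$ then form an arithmetic progression with difference one. By connectivity, these numbers differ by integers throughout $G$. Their residues modulo $d$ give a proper edge coloring with $d$ colors.

Conversely, take a proper edge coloring with colors $1,\dots,k$, and use the colors as times. Let $\lambda=\Phi(k)$ and $\mu=\lambda^{1/k}=2\lambda/(\lambda+1)$. Give both arcs of an edge of color $i$ the value $\mu^i$. Then

$$(\mathbf M(\lambda)\mathbf x)_{vu}\le x_{vu}\sum_{j=1}^{k-1}\mu^{-j}=x_{vu}\,\frac{1-\mu/\lambda}{\mu-1}=x_{vu}.$$

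Hence $\tilde r\le\Phi(k)$, which completes the equality case. By Vizing's theorem, every simple graph has a proper edge coloring with $\Delta+1$ colors [15]. This gives the upper bound. ∎

## IV. Construction of Column Layered Schedules

This section proves the following bound.

**Theorem 2.** *Suppose that $G$ has an $L$-allocation with $L=\ln\lambda$. In particular, this holds if some row schedule has growth rate $\lambda$. Then*

$$r_{\rm col}\le\min\{\lambda^2,\ 21\lambda(1+\ln\lambda)\}.$$

We regard each VN as a server. When a VN is updated, it sends a job to each neighbor, and a VN must finish the jobs it has received before it is updated. The difficulty is that the schedule is periodic: a neighbor whose time has not yet been chosen also contributes, through its update in the previous iteration. Each server therefore sets aside part of its capacity for these contributions.

### A. A Packing Criterion

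Fix a graded $L$-allocation and a period $T>0$. Give each arc $vu$ a real number $\theta_{vu}$. Assume either that these numbers depend only on the underlying edge, or that they depend only on $v$. Assume also that $0<|\theta_{vu}-\theta_{wv}|<T$ for consecutive arcs. The *delay* $\delta(wv,vu)\in(0,T)$ is the residue of $\theta_{vu}-\theta_{wv}$ modulo $T$.

**Lemma 5.** *Suppose that for each arc $vu$ there are functions $f_w\ge0$ on $(-\infty,\theta_{vu}]$, indexed by $w\in N(v)\setminus u$, such that $\sum_wf_w\le1$ almost everywhere and*

$$\int f_w\le\ell_{wv},\qquad \int f_w(s)\,e^{s-\theta_{vu}}\,ds\ge z_{wv}\,e^{-\delta(wv,vu)}.\tag{9}$$

*Then the schedule with times $t_{vu}=\theta_{vu}\bmod T$ has $\tilde r\le e^T$.*

*Proof.* The function $f=\sum_wf_w$ is at most one and, by (5), has integral at most $L-\ell_{uv}$. Under these constraints, $\int f(s)e^{s-\theta_{vu}}ds$ is largest when $f$ is the indicator of the interval of length $L-\ell_{uv}$ ending at $\theta_{vu}$. Using (8),

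$$\sum_{w\in N(v)\setminus u}z_{wv}\,e^{-\delta(wv,vu)}\le1-e^{\ell_{uv}-L}=z_{vu}\,e^{h_u-h_v}.$$

Put $x_{vu}=z_{vu}e^{h_u+t_{vu}}$. The contribution of $wv$ to $(\mathbf M(e^T)\mathbf x)_{vu}$ is $z_{wv}e^{h_v+t_{vu}-\delta(wv,vu)}$, whether $wv$ is earlier or later than $vu$. Multiplying the displayed inequality by $e^{h_v+t_{vu}}$ thus gives $\mathbf M(e^T)\mathbf x\le\mathbf x$, and Lemma 1 applies. ∎

To check (9), we will use the opposite rearrangement. If $0\le f\le1$, $f$ vanishes before time $t$, and $\int f=\ell$, then

$$\int f(s)e^s\,ds\ge e^t(e^\ell-1).\tag{10}$$

### B. The Ordering Algorithm

In addition to a graded allocation, the algorithm uses a release time $R_v$ for each vertex and a *reserve* $\pi_{wv}$ for each arc. A reserve is a nonnegative step function with bounded support. Let $R_{\min}=\min_vR_v$. We require numbers $T>W>0$ such that the following hold for all $v$ and all $w\in N(v)$:

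(a) $R_v\le R_w+\ell_{wv}$.

(b) $\int\pi_{wv}\le\ell_{wv}$, and $\sum_{u\in N(v)}\pi_{uv}\le1$.

(c) $\sum_{u\in N(v)}\big(\ell_{uv}+\int_{R_{\min}}^\infty\pi_{uv}\big)\le W$.

(d) For every $\theta\ge R_v$,

$$\int_{-\infty}^\theta\pi_{wv}(s)\,e^{s-\theta}\,ds\ \ge\ z_{wv}\,e^{W-T}\min\{1,e^{R_w-\theta}\}.$$

The server at $v$ works at speed $\nu_v=1-\sum_{u\in N(v)}\pi_{uv}$, which lies in $[0,1]$.

**Algorithm 1: Construction of a Column Schedule**

1. Mark all vertices as unplaced, and give each $v$ the key $k_v=R_v$.
2. Select an unplaced vertex $w$ with the smallest key, and place it at $\theta_w=k_w$.
3. For each unplaced neighbor $v$ of $w$:
   - Let $s=\theta_w$ if $w$ is the first neighbor of $v$ to be placed, and let $s=k_v$ otherwise.
   - Reset $k_v$ to the smallest number with $\int_s^{k_v}\nu_v=\ell_{wv}$, and record the interval $I_{wv}=[s,k_v]$.
4. Return to Step 2 while unplaced vertices remain.
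5. Output the times $\theta_v\bmod T$.

**Lemma 6.** *Under (a)–(d), Algorithm 1 returns a column schedule with $\tilde r\le e^T$.*

*Proof.* We first show by induction that keys never decrease. The first update of $k_v$ replaces $R_v$ by a number that is at least

$$\theta_w+\ell_{wv}\ge R_w+\ell_{wv}\ge R_v,$$

and later updates clearly increase the key. Consequently $\theta_v\ge R_v$, and the vertices are placed in nondecreasing order of $\theta$.

Suppose that $v$ is placed after its neighbors $w_1,\dots,w_j$, in this order, and before its other neighbors, with $j\ge1$. The intervals $I_{w_iv}$ tile $[\theta_{w_1},\theta_v]$. Since $w_i$ had the smallest key when it was placed, $I_{w_iv}$ starts no earlier than $\theta_{w_i}$. For the same reason, $\theta_{w_1}\le R_v$. Integrating $1=\nu_v+\sum_u\pi_{uv}$ over $[\theta_{w_1},\theta_v]$ and using (c) gives $\theta_v-\theta_{w_1}\le W$. Therefore, whenever $w$ is placed before its neighbor $v$,

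$$\theta_w<\theta_v\le\min\{\theta_w,R_v\}+W.\tag{11}$$

In particular, $0<|\theta_v-\theta_w|<T$ on every edge.

We now apply Lemma 5 with $\theta_{vu}=\theta_v$. Fix $v$, and define $f_w$ for each $w\in N(v)$ as follows.

- If $w$ is placed before $v$, let $f_w=\nu_v\mathbf 1_{I_{wv}}$. Its integral is $\ell_{wv}$, and the delay is $\theta_v-\theta_w$. Thus (9) follows from (10).
- If $w$ is placed after $v$, let $f_w=\pi_{wv}\mathbf 1_{(-\infty,\theta_v]}$. The delay is $\delta=T-(\theta_w-\theta_v)$. Exchanging $v$ and $w$ in (11) gives $e^{-\delta}\le e^{W-T}\min\{1,e^{R_w-\theta_v}\}$. Thus (9) follows from (b) and (d).

Finally, $\sum_wf_w\le\nu_v+\sum_w\pi_{wv}=1$ almost everywhere. ∎

### C. Choice of the Parameters

To reach the order $\lambda\ln\lambda$, we will hold a reserve longer when the neighbor has a much smaller height. The next lemma makes room for this at the cost of adding one to $L$. We write $s^+=\max\{s,0\}$.

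**Lemma 7.** *If an $L_0$-allocation exists and $L=L_0+1$, then there is a graded $L$-allocation such that, for every $v$,*

$$\sum_{w\in N(v)}\ell_{wv}\Big(1+\frac{(h_v-h_w)^+}{2L}\Big)\le L.\tag{12}$$

*Proof.* By Lemma 4, take a graded $L_0$-allocation $(\ell^0,h^0)$. Put $c=L/L_0$ and $h=ch^0$, and define $\ell$ by (7). These lengths are positive and satisfy (4) and (6). It suffices to show that the term of (12) indexed by $w$ is at most $c\ell^0_{wv}$. Summation then gives (12), and hence (5).

Let $s_0=h^0_w-h^0_v$. Suppose first that $s_0\le0$, and put

$$\gamma=\frac{h_v-h_w}{2L}=\frac{(c-1)|s_0|}{2}.$$

On the negative half-line, $(\ln\sigma)'=1-\sigma\ge1/2$. Hence $\sigma(cs)\le e^{-\gamma}\sigma(s)$ for all $s\le s_0$, and

$$\ell_{wv}=c\int_{-L_0}^{s_0}\sigma(cs)\,ds\le ce^{-\gamma}\ell^0_{wv}\le\frac{c\,\ell^0_{wv}}{1+\gamma}.$$

If $s_0>0$, apply this to the reverse arc. By (6),

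$$\ell_{wv}=\ell_{vw}+cs_0\le c(\ell^0_{vw}+s_0)=c\,\ell^0_{wv}.\qquad∎$$

*Proof of Theorem 2.* For the first bound, take a graded allocation with $L=\ln\lambda$, and set

$$R_v=0,\qquad \pi_{wv}=\frac{\ell_{wv}}L\,\mathbf 1_{[-L,0]},\qquad W=L,\qquad T=2L.$$

Conditions (a)–(c) follow from (5). Condition (d) reduces to $(\ell_{wv}/L)(e^L-1)\ge e^{\ell_{wv}}-1$, which holds by convexity. Lemma 6 gives $r_{\rm col}\le\lambda^2$.

For the second bound, take the allocation of Lemma 7 with $L=1+\ln\lambda$. Set $R_v=-h_v$ and $m_{wv}=\max\{R_v,R_w\}$, and let

$$\pi_{wv}=\frac{\ell_{wv}}{2L}\,\mathbf 1_{[R_v-1,\;m_{wv}]},\qquad W=L+\frac12,\qquad e^T=21\lambda L.$$

Then $e^{W-T}=e^{3/2}/(21L)<1$, so $T>W$.

Condition (a) holds because $R_v-R_w=\ell_{wv}-\ell_{vw}$. The support of $\pi_{wv}$ has length $1+(h_v-h_w)^+\le1+L\le2L$. Together with (5), this gives (b). The sum in (c) is at most the left side of (12) plus $\sum_w\ell_{wv}/(2L)$, and so is at most $W$.

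It remains to check (d). Fix $\theta\ge R_v$. Integrating only over the unit interval that ends at $\min\{\theta,m_{wv}\}$, the left side of (d) is at least

$$\frac{(1-e^{-1})\,\ell_{wv}}{2L}\,\min\{1,e^{m_{wv}-\theta}\}.\tag{13}$$

For the right side, (8) gives $z_{wv}e^{R_w-R_v}<1$. It follows that

$$z_{wv}\min\{1,e^{R_w-\theta}\}\le\min\{z_{wv},1\}\,\min\{1,e^{m_{wv}-\theta}\}.\tag{14}$$

Indeed, if $R_w\ge R_v$, then $z_{wv}<1$ and $m_{wv}=R_w$. If $R_w<R_v$, the left side equals $z_{wv}e^{R_w-R_v}\cdot e^{m_{wv}-\theta}$, whose first factor is at most $\min\{z_{wv},1\}$.

Finally, $\min\{z_{wv},1\}\le\log_2(1+z_{wv})=\ell_{wv}/\ln2$. By (13) and (14), condition (d) now follows from

$$\frac{e^{3/2}}{21}<0.214<0.219<\frac{(1-e^{-1})\ln2}{2}.$$

Lemma 6 gives $r_{\rm col}\le21\lambda(1+\ln\lambda)$. ∎

**Remark 2.** A block-layered decoder can realize the order of Theorem 2 when the VNs of the TS lie in different column blocks. This is the case for the two TSs on which the searches in [10] are based.

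If many VNs are forced to share layers, no such bound holds. To see this, prescribe $3k$ layers, with $k\ge2$. For each order of these layers, form a ring of $k$ four-cycles $s_ia_it_ib_i$, linked by the edges $\{t_i,s_{i+1}\}$ with indices modulo $k$. Put $s_i$, $\{a_i,b_i\}$ and $t_i$ in the layers at positions $3i-2$, $3i-1$ and $3i$ of that order. Chain the rings by edges between degree-two vertices in different layers. The resulting graph has $\Delta=3$, so $r_{\rm row}\le\Phi(4)$. For any order of the layers, however, one ring contains $2^k$ closed walks from $s_1$ that have one descent each and can be concatenated freely. By (3), $\tilde r\ge2^k$.

## V. Worst-Case Gap between Row and Column Layered Schedules

### A. Structures That Favor Row Layering

Let $\Gamma(\lambda)$ be the supremum of $r_{\rm col}$ over all graphs $G$, of any degrees, with $r_{\rm row}\le\lambda$.

**Theorem 3.** *For every $\lambda\ge4$,*

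$$\Big\lfloor\frac{(\lambda-1)\ln\lambda}2\Big\rfloor\le\Gamma(\lambda)\le21\lambda(1+\ln\lambda).$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, let $n=\lfloor(\lambda-1)(\ln\lambda)/2\rfloor\ge2$. Let $G$ consist of $n$ triangles $oa_ib_i$ that share only the vertex $o$.

In any column schedule, the three vertices of a triangle have distinct times, so one of its two orientations has exactly one descent. Any sequence of $k$ triangles oriented in this way is a closed walk of consecutive arcs with $k$ descents. Hence $\operatorname{tr}\mathbf M(\xi)^{3k}\ge(n/\xi)^k$ for all $\xi>1$. By (3) and Lemma 1, $r_{\rm col}\ge n$.

Now give the edges $\{o,a_i\}$, $\{o,b_i\}$ and $\{a_i,b_i\}$ the times $2i-1$, $2i$ and $2n+1$, respectively. With $\mu=\lambda^{1/n}$, set

$$x_{oa_i}=x_{ob_i}=x_{a_ib_i}=x_{b_ia_i}=\mu^i,\qquad x_{a_io}=x_{b_io}=\mu^i/\lambda.$$

The vectors $\mathbf M(\lambda)\mathbf x$ and $\mathbf x$ agree on all arcs that do not leave $o$. On $oa_i$ and $ob_i$, the entry of $\mathbf M(\lambda)\mathbf x$ is at most

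$$\frac1\lambda\Big(\mu^i+2\sum_{j<i}\mu^j+2\sum_{j>i}\mu^{j-n}\Big)\le\frac{\mu^i}\lambda\Big(1+\frac2{\mu-1}\Big)\le\frac{\mu^i}\lambda\Big(1+\frac{2n}{\ln\lambda}\Big)\le\mu^i.$$

Lemma 1 gives $r_{\rm row}\le\lambda$. ∎

### B. Structures That Favor Column Layering

Allocations can also be obtained from the flooding schedule. The following lemma is proved in the Appendix.

**Lemma 8.** *The graph $G$ has an $L$-allocation with $L=\ln\Phi(r+1)$.*

**Theorem 4.** *We have*

$$r_{\rm row}\le\Phi(r+1)^2<4^{1+\sqrt{r_{\rm col}}}.$$

*If $G$ is $d$-regular and bipartite, then $r_{\rm col}=(d-1)^2$ and $r_{\rm row}=\Phi(d)$. For these graphs, $r_{\rm row}=(1-o(1))\,2^{1+\sqrt{r_{\rm col}}}$ as $d\to\infty$.*

*Proof.* By Lemmas 8 and 4, take a graded allocation with $L=\ln\Phi(r+1)$. We use list scheduling [16], in the form given by Rácsmány for open shops (see [17]).

Starting at time zero, start an edge $\{u,v\}$ as soon as both its ends are idle, breaking ties arbitrarily. Each edge is started once. It keeps $v$ busy for a time $\ell_{uv}$ and $u$ busy for a time $\ell_{vu}$. At every moment before its starting time $\theta_{uv}$, one of its ends is busy with another edge. Hence $\theta_{uv}\le2L-\ell_{uv}-\ell_{vu}$, and all busy intervals lie in $[0,2L)$.

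Take $T=2L$. For an arc $vu$, let $f_w$ be the indicator of the interval in which $\{w,v\}$ keeps $v$ busy, shifted left by $T$ if it starts after $\theta_{vu}$. These intervals are disjoint and lie to the left of $\theta_{vu}$. The one indexed by $w$ starts at $\theta_{vu}-\delta(wv,vu)$. By (10) and Lemma 5, $r_{\rm row}\le e^{2L}$. The second inequality follows from $\Phi(r+1)<2^{r+1}$ and Lemma 2.

A $d$-regular graph has $r=d-1$. If it is bipartite, it has a proper edge coloring with $d$ colors by König's theorem [15]. The remaining claims follow from Lemma 2 and Theorem 1. ∎

Lemma 8 and Theorem 2 also give a converse to the inequality $\tilde r\ge r$ of [10], independent of the size and the degrees of the TS.

**Corollary 1.** *We have $r^2\le r_{\rm col}\le21(r+2)2^{r+1}$.*

## VI. Numerical Examples

**Example 1.** Let $G=K_n$ with $n\ge4$, so that $r=n-2$. All column orders are equivalent by symmetry, so give the vertices the times $1,\dots,n$. For $\mu>1$, put $\lambda=\mu^n$ and $x_{vu}=\mu^v(\lambda-\mu^j)$, where $j=(u-v)\bmod n$. An arc $wv$ with $(w-v)\bmod n=i$ contributes $\mu^v(\mu^i-1)$ to $(\mathbf M(\lambda)\mathbf x)_{vu}$. Hence $\mathbf M(\lambda)\mathbf x=\mathbf x$ exactly when

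$$\mu^n+n-2=\mu+\mu^2+\dots+\mu^{n-1}.\tag{15}$$

The left side is the smaller just above $\mu=1$ and the larger at $\mu=2$. Thus (15) has a root in $(1,2)$, and $r_{\rm col}=\mu^n$ by Lemma 1.

For large $n$, comparing the two sides at $3/2$ shows that $\mu>3/2$. Multiplying (15) by $\mu-1$ gives $(2-\mu)\mu^n=(n-2)(\mu-1)+\mu\le n$. It follows that $r_{\rm col}=(1-o(1))2^{r+2}$, so the base 2 in Corollary 1 is optimal.

**Example 2.** The dominant TS of the $(640,192)$ code in [10] has five VNs of degree five and five unsatisfied CNs, so its graph is $K_5$. Equation (15) gives $\mu\approx1.76138$ and $r_{\rm col}\approx16.9536$, the value reported there. Table I compares it with other small structures. The entries follow from Lemma 2, Theorem 1 and (15), except for the bound $16.125$, which is from [10].

**Table I.** Optimal growth rates of some LETS structures (rounded).

| $G$ | $r$ | $r_{\rm row}$ | $r_{\rm col}$ |
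|---|---|---|---|
| $K_4$ | 2 | 4.236 | 5.357 |
| $K_{3,3}$ | 2 | 4.236 | 4 |
| $K_5$ | 3 | between 11.44 and 16.125 | 16.954 |
| $K_{4,4}$ | 3 | 11.44 | 9 |
| $K_{5,5}$ | 4 | 26.61 | 16 |
| $K_{6,6}$ | 5 | 57.73 | 25 |

## VII. Conclusion

In this paper, we compared the optimal growth rates of a LETS under row and column layering, when its nodes can be ordered freely. Column layering loses at most a logarithmic factor, and triangles sharing one high-degree vertex show that this loss does occur. Row layering always has a growth rate exponential in the average degree, even on structures where the best column rate is quadratic.

The leading constant of $\Gamma(\lambda)$, which we have placed between $1/2$ and $21$, remains open, as does the best base between 2 and 4 in Theorem 4. It would also be useful to know how far the comparison extends to failure probabilities, which depend on the inputs of the model as well as on its transition matrix.

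## Appendix: Proof of Lemma 8

Let $L=\ln\Phi(r+1)$, so that $g(L)=L/(r+1)$. We first show that if $\ell,\ell'\in(0,L)$ and $e^{-\ell}+e^{-\ell'}=1+e^{-L}$, then

$$\frac{\ell}{L-\ell}\cdot\frac{\ell'}{L-\ell'}\le\frac1{r^2}.\tag{16}$$

Put $p=e^{-\ell}$ and $p'=e^{-\ell'}$, and define

$$K(t)=\ln\int_0^1e^{ts}\,ds,\qquad \psi(p)=K(L+\ln p)-K(\ln p)=\ln\frac{(e^Lp-1)\,\ell}{(L-\ell)(1-p)}.$$

Since $e^Lp-1=e^L(1-p')$, and likewise with $p$ and $p'$ exchanged, the logarithm of the left side of (16) is $\psi(p)+\psi(p')-2L$.

The derivatives $K''(t)$ and $K'''(t)$ are the second and third central moments of the distribution on $[0,1]$ with density proportional to $e^{ts}$. A variable with this distribution is within distance one of its mean, so $K'''\le K''$. Thus $K''-K'$ is nonincreasing, and

$$p^2\psi''(p)=(K''-K')(L+\ln p)-(K''-K')(\ln p)\le0.$$

Hence $\psi$ is concave. As $p+p'$ is fixed, the left side of (16) is largest at $\ell=\ell'=g(L)$, where it equals $r^{-2}$. This proves (16).

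Now take $\mathbf x>0$ with $\mathbf A\mathbf x=r\mathbf x$, and let $\eta_{uv}=x_{uv}/\sum_{w\in N(v)}x_{wv}$. By (1), $\eta_{uv}/(1-\eta_{uv})=x_{uv}/(rx_{vu})$. Therefore

$$\sum_{u\in N(v)}\eta_{uv}=1,\qquad \frac{\eta_{uv}}{1-\eta_{uv}}\cdot\frac{\eta_{vu}}{1-\eta_{vu}}=\frac1{r^2}.\tag{17}$$

On each edge, choose one arc $uv$, set $\ell_{uv}=L\eta_{uv}$, and define $\ell_{vu}$ by (4). Comparing (16) with (17) gives $\ell_{vu}\le L\eta_{vu}$. Summing over the arcs that enter a vertex gives (5). ∎

## References

[1] T. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conf.*, 2003, pp. 1426–1435.

[2] J. Sun, "Studies on graph-based coding systems," Ph.D. dissertation, Ohio State Univ., 2004.

[3] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3248–3264, 2010.

[4] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7416–7441, 2014.

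[5] Z. Zhao, H. Xiong, Z. Ye, L. Li, and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332, 2026.

[6] D. Hocevar, "A reduced complexity decoder architecture via layered decoding of LDPC codes," in *Proc. IEEE Workshop on Signal Processing Systems*, 2004, pp. 107–112.

[7] J. Zhang and M. P. C. Fossorier, "Shuffled iterative decoding," *IEEE Trans. Commun.*, vol. 53, no. 2, pp. 209–213, 2005.

[8] E. Sharon, S. Litsyn, and J. Goldberger, "Efficient serial message-passing schedules for LDPC decoding," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, pp. 4076–4091, 2007.

[9] A. Farsiabi and A. H. Banihashemi, "Error floor analysis of LDPC row layered decoders," arXiv:2104.06867, 2021.

[10] A. Farsiabi and A. H. Banihashemi, "Error floor analysis of LDPC column layered decoders," arXiv:2107.11479, 2021.

[11] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed. Springer, 2000.

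[12] R. S. Varga, "Orderings of the successive overrelaxation scheme," *Pacific J. Math.*, vol. 9, pp. 925–939, 1959.

[13] C. T. McMullen, "Coxeter groups, Salem numbers and the Hilbert metric," *Publ. Math. IHÉS*, vol. 95, pp. 151–183, 2002.

[14] J.-C. Bermond, P. Hell, A. L. Liestman, and J. G. Peters, "Broadcasting in bounded degree graphs," *SIAM J. Discrete Math.*, vol. 5, pp. 10–24, 1992.

[15] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017, Sec. 5.3.

[16] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, vol. 45, pp. 1563–1581, 1966.

[17] I. Bárány and T. Fiala, "Nearly optimum solution of multimachine scheduling problems" (in Hungarian), *Szigma*, vol. 15, pp. 177–191, 1982.
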